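# Locally Private Learning with Few Rounds Requires Adaptive Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Feldman proved that learning a negation-closed class $C$ without interaction under $\epsilon$-local differential privacy takes $\Omega(\mathsf{MC}(C)^{2/3}/e^\epsilon)$ examples, where $\mathsf{MC}$ is margin complexity. We give the optimal form of this theorem and extend it to any number of rounds. For $\epsilon\le1$, an $r$-round learner needs $\Omega(\mathsf{MC}_r(C)^2/\epsilon^2)$ examples. Here $\mathsf{MC}_r$ is an adaptive version of margin complexity, and $\mathsf{MC}_1=\mathsf{MC}$. For reaching error below $1/2$ in one round, the bound is tight up to a universal constant for every class. For $r$ rounds it is tight up to polynomial factors.

Our main application is to decision lists on $d$ variables, for which even an efficient two-round learner had not been ruled out. For every fixed $r$, reaching error below $1/2$ takes $\exp(\Omega(d^{1/(3(2^r-1))}))$ examples. Reaching error $1/d$ with polynomially many examples takes $\Omega(\log d)$ rounds. Decision lists also show that ordinary margin complexity stops being a lower bound at two rounds. The lower bounds extend to statistical queries and to protocols with short messages.

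## 1 Overview

A server wants to learn a Boolean function $f$ from a known class $C$ over a domain $X$. Each of $n$ users holds one example $(x,f(x))$, with $x$ drawn independently from an unknown distribution $D$. Under local differential privacy (LDP) [KLNRS11], users randomize everything they send. The protocol runs in rounds, and the server may base its requests on the messages of earlier rounds. We ask how many users are needed when the number of rounds is limited.

Daniely and Feldman [DF19] connected the one-round case to the margin complexity $\mathsf{MC}(C)$. For $C$ closed under negation, they showed that error below $1/2$ requires $n=\Omega(\mathsf{MC}(C)^{2/3}/e^\epsilon)$. Their bound also covers *label-non-adaptive* algorithms, which may adapt the queries that ignore the label. For decision lists it gives $2^{\Omega(d^{1/3})}/e^\epsilon$, whereas $O(d)$ rounds and polynomially many users suffice [Kea98, KLNRS11].

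Their argument does not apply to a second round. They left open whether two rounds suffice for decision lists, and Dagan and Feldman [DaF20] again asked for multi-round lower bounds.

### 1.1 Our results

Margin complexity concerns a single embedding of $X$ into the unit ball of a Hilbert space. We allow $r$ embeddings. Each is chosen after seeing approximate means of the unlabeled data under the earlier ones. Write $D[\Psi]=\mathbf E_{x\sim D}\Psi(x)$.

**Definition 1.1.** An *$r$-stage embedding* is a rule that, for each $t\le r$, maps distributions $D_1,\dots,D_{t-1}$ over $X$ to an embedding $\Psi_t$. It has *margin $\gamma$* for $C$ if, for all $f\in C$ and all $D,D_1,\dots,D_{r-1}$,
$$\|D_t[\Psi_t]-D[\Psi_t]\|\le\gamma\ \text{ for all }t<r\quad\Longrightarrow\quad \|D[f\Psi_t]\|\ge\gamma\ \text{ for some }t\le r .$$
$\mathsf{MC}_r(C)$ is the infimum of $1/\gamma$ over all achievable margins $\gamma$.

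We have $\mathsf{MC}_1=\mathsf{MC}$ (Section 2). A *weak learner* outputs, for every $f\in C$ and every $D$, a hypothesis of error below $1/2$ with probability at least $2/3$.

Put $\kappa=(e^\epsilon-1)^2/e^\epsilon$ for algorithms that query each user once, and $\kappa=(e^\epsilon-1)^2$ otherwise. In both cases $\kappa=\Theta(\epsilon^2)$ for $\epsilon\le1$.

**Theorem 1.2.** Let $C$ be closed under negation. Every $r$-round $\epsilon$-LDP weak learner for $C$ uses
$$n\ge \frac{\mathsf{MC}_r(C)^2}{288\,\kappa}$$
users. This holds even if the learner is handed $D$ after its last round.

The setting of [DF19] has one query per user, and it is covered by $r=1$ because knowing $D$ answers all label-independent queries. There the theorem raises the exponent from $2/3$ to $2$. It also gains a factor $1/\epsilon^2$ for small $\epsilon$. The next theorem shows that, for $\epsilon\le1$, no further improvement is possible for any class.

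**Theorem 1.3.** Let $C$ be any class over $X$, and let $\epsilon\le1$.

(a) $C$ has a one-round $\epsilon$-LDP weak learner with $O(\mathsf{MC}(C)^2/\epsilon^2)$ users. The constant is universal.

(b) $C$ has an $r$-round $\epsilon$-LDP weak learner with $\tilde O(r\,\mathsf{MC}_r(C)^6\log(2|X|)/\epsilon^2)$ users.

The errors of these learners are $1/2-\Omega(1/\mathsf{MC}(C))$ and $1/2-\Omega(1/\mathsf{MC}_r(C))$, respectively.

To apply Theorem 1.2 with $r\ge2$, one has to bound $\mathsf{MC}_r$ from below. Our main technical result does this for the class $\mathrm{DL}_d$ of decision lists over $\{0,1\}^d$.

**Theorem 1.4.** For all $d\ge2$ and $r\ge1$,
$$\frac1{16r}\,2^{\frac16 d^{1/(3(2^r-1))}}\ \le\ \mathsf{MC}_r(\mathrm{DL}_d)\ \le\ 2^{\,r\,d^{1/(r+2)}\operatorname{polylog}d}.$$

At $r=1$ both sides have the known exponent $1/3$ [BVW07, KS06]. When the error must be small, a different construction forces more rounds.

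**Theorem 1.5.** Let $a,r\ge1$ be integers with $2ar\le d$. Every $r$-round $\epsilon$-LDP algorithm that PAC learns $\mathrm{DL}_d$ with error $\alpha<2^{-(2a+1)r}$ uses $\Omega(\lfloor d/(2ar)\rfloor^a/\kappa)$ users.

**Techniques:** We run the protocol on reference distributions, one for each round, and read the embeddings directly off its randomizers. This avoids the simulation by statistical queries, which is where [DF19] lose in the exponent.

For decision lists we construct a randomized encoding with a secret key. A decision list of the original point becomes a decision list of the encoded point. A query chosen without the key, however, learns almost nothing about the original point. After $r$ nested encodings, each round can remove only one layer. The encoding rests on a secret-sharing scheme for long strings whose reconstruction is compatible with every decision list.

**Corollaries:** The theorems above give the following picture.

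**Corollary 1.6.** Fix $\epsilon\in(0,1]$ and consider $\epsilon$-LDP learning of $\mathrm{DL}_d$.

1. For each fixed $r$, weak learning in $r$ rounds takes $\exp(\Omega(d^{1/(3(2^r-1))}))$ users.
2. With $2^{\operatorname{polylog}d}$ users, weak learning needs $(1-o(1))\log_2\log_2 d$ rounds, and $O(\log d/\log\log d)$ rounds suffice.
3. Learning with error $1/d$ in $r\le\frac14\log_2d$ rounds takes $d^{\Omega((\log d)/r)}$ users. So a PAC learner with $\operatorname{poly}(d/\alpha)$ users needs $\Omega(\log d)$ rounds.
4. Two rounds and $2^{\tilde O(d^{1/4})}=\mathsf{MC}(\mathrm{DL}_d)^{o(1)}$ users suffice for weak learning.

Item 3 is Theorem 1.5 with $a=\lfloor(\log_2d)/(4r)\rfloor$. The other items combine Theorems 1.2–1.4. By item 4, no fixed power of $\mathsf{MC}$ can replace $\mathsf{MC}_r$ in Theorem 1.2 once $r\ge2$.

### 1.2 Related work

Dagan and Feldman [DaF20] showed that a large margin is not enough for non-interactive learning with small error. They also noted that margin $\gamma$ permits advantage $\Theta(\gamma)$ with polynomially many users. Theorem 1.3(a) determines the number of users.

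Edmonds, Nikolov and Ullman [ENU20] and Edmonds, Nikolov and Pitassi [ENP22] described non-interactive query release, agnostic learning and refutation through factorization norms. Their lower bounds do not cover realizable learning. The information inequality behind our case $r=1$ is of the kind proved in [DJW13, ENU20]. Our handling of users who speak repeatedly follows the conditioning idea of Joseph, Mao, Neel and Roth [JMNR19].

Separations between forms of interaction, for problems such as pointer chasing, appear in [JMNR19, JMR20]. Feldman [Fel17] characterized statistical query complexity with unlimited adaptivity. We know of no earlier superpolynomial lower bound for learning decision lists in two rounds.

Several tools come from the study of polynomial approximation. The one-round bound for decision lists is due to Buhrman, Vereshchagin and de Wolf [BVW07], building on Beigel [Bei94]. Lemma 3.2 is Sherstov's pattern matrix argument [She11] for vector-valued functions. The link between approximate degree and secret sharing is from Bogdanov, Ishai, Viola and Williamson [BIVW16]. The geometric chain of blocks in Lemma 3.3 follows the idea of [Bei94] and of Thaler's dual construction [Tha16]. Those arguments correspond to hiding one bit, whereas we hide a whole string at polynomial cost.

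The Gaussian truncation in Lemma 4.1 comes from proofs of Grothendieck's inequality (see [AN06]). That inequality also underlies the equivalence of margin and discrepancy [LS09].

## 2 Preliminaries

All domains are finite, and $Z=X\times\{\pm1\}$. For a signed measure $\nu$ we write $\nu[\phi]=\sum_z\nu(z)\phi(z)$. Its pointwise absolute value is $|\nu|$, and $\|\nu\|_1=|\nu|[1]$. An *embedding* is a map into the unit ball of a real Hilbert space, which we may take to be finite-dimensional. Total variation distance is denoted $\mathrm{TV}$.

**Local differential privacy:** An $\eta$-randomizer $R$ maps $Z$ to a countable set of messages and satisfies $R(w|z)\le e^\eta R(w|z')$ for all $w,z,z'$. In round $t$ of an $r$-round $\epsilon$-LDP algorithm, the server assigns each user $i$ an $\epsilon_{i,t}$-randomizer. The choice depends on a random seed and on the messages of earlier rounds. A silent user has $\epsilon_{i,t}=0$. As in [KLNRS11, DF19], we require $\sum_t\epsilon_{i,t}\le\epsilon$.

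The *transcript* consists of the seed and all messages. Its law on i.i.d. inputs from $P$ is $T_P$.

**Statistical queries:** A statistical query (SQ) $\phi:Z\to[-1,1]$ of tolerance $\tau$ is answered by any number within $\tau$ of $P[\phi]$ [Kea98].

**Lemma 2.1** ([KLNRS11]). For $\epsilon\le1$, an $r$-round algorithm making $q$ queries of tolerance $\tau$ can be simulated, with failure probability $\delta$, by an $r$-round $\epsilon$-LDP algorithm with $O(q\log(q/\delta)/(\epsilon\tau)^2)$ users.

**PAC learning and margin complexity:** Let $P_{f,D}$ be the law of $(x,f(x))$ for $x\sim D$. An algorithm PAC learns $C$ with error $\alpha$ if, for all $f\in C$ and all $D$, with probability at least $2/3$ it outputs $h:X\to\{\pm1\}$ with $\Pr_D[h\ne f]\le\alpha$.

The number $1/\mathsf{MC}(C)$ is the largest $\gamma$ for which some embedding $\Psi$ satisfies
$$\max_{\|w\|\le1}\min_x f(x)\langle w,\Psi(x)\rangle\ge\gamma\quad\text{for all }f\in C.$$
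By the minimax theorem the left side equals $\min_D\|D[f\Psi]\|$. Hence $\mathsf{MC}_1=\mathsf{MC}$.

A decision list is a sequence of literals, each with a label, followed by a default label. Its value is the label of the first satisfied literal, or the default if there is none. The class $\mathrm{DL}_d$ is closed under negation.

Klivans and Servedio [KS06] showed that every decision list on $u$ variables is the sign of an integer polynomial of degree $\tilde O(u^{1/3})$ whose absolute coefficients sum to $2^{\tilde O(u^{1/3})}$. Embedding by the monomials of at most that degree gives
$$\mathsf{MC}(\mathrm{DL}_u)\le2^{\tilde O(u^{1/3})}.\tag{1}$$

## 3 Lower bounds for $r$-round algorithms

We first show that the transcript depends on the input distribution, approximately, only through one mean vector per round.

**Lemma 3.1.** Fix an $r$-round $\epsilon$-LDP algorithm with $n$ users. To any distributions $P_1,\dots,P_r$ over $Z$ one can assign a law $Q$ on transcripts and embeddings $\Phi_1,\dots,\Phi_r$ of $Z$, with $\Phi_t$ depending only on $P_1,\dots,P_{t-1}$, so that for every $P$,
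$$\mathrm{TV}(Q,T_P)\le\sqrt{2n\kappa}\ \max_t\|(P-P_t)[\Phi_t]\| .$$

*Proof.* Fix a history $\omega$ before round $t$ and a user $i$. Let $R$ be her next randomizer, and put $\eta=\epsilon_{i,t}$ and $s=\sum_{j<t}\epsilon_{i,j}$. Let $L(z)$ be the likelihood of her past messages on input $z$, scaled to have minimum $1$. Then $1\le L\le e^s$.

The likelihood of $\omega$ factors over the users. So under $T_P$, given $\omega$, the inputs are independent and hers has law $P^L\propto L\cdot P$. Define $Q$ by drawing the seed as usual and drawing the round-$t$ messages independently, hers being $R(z)$ with $z\sim P_t^L$.

Let $\mu(w)=\min_zR(w|z)$, which is positive for every possible message. Put
$$\xi(z)=\Big(\frac{R(w|z)-\mu(w)}{\sqrt{\mu(w)}}\Big)_w .$$
We have $R(w|z)\le e^\eta\mu(w)$, and hence $\sum_w\mu(w)\ge e^{-\eta}$. Therefore
$$\|\xi(z)\|^2\le c^2:=(e^\eta-1)(1-e^{-\eta}).$$
Let $p$ and $q$ be the conditional laws of her message under $T_P$ and $Q$. Since $p\ge\mu$,
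$$\mathrm{KL}(q\|p)\le\sum_w\frac{(p(w)-q(w))^2}{\mu(w)}=\|P^L[\xi]-\bar\xi\|^2,\qquad\text{where }\bar\xi=P_t^L[\xi].$$
Now $P^L[\xi]-\bar\xi=(P-P_t)[L(\xi-\bar\xi)]/P[L]$, with $P[L]\ge1$ and $\|\bar\xi\|\le c$. Setting $\zeta_{i,\omega}(z)=L(z)\cdot(\xi(z),c)$, we get
$$\mathrm{KL}(q\|p)\le2\|(P-P_t)[\zeta_{i,\omega}]\|^2,\qquad \|\zeta_{i,\omega}(z)\|^2\le v_{i,t}:=2e^{2s}c^2 .$$

Along every transcript, $\sum_tv_{i,t}\le2\kappa$. If the user speaks once, the only nonzero term has $s=0$ and $c^2\le\kappa$. In general $e^{2s}c^2\le(e^{s+\eta}-e^s)^2$, and these increments add up to at most $e^\epsilon-1$.

Put $V_t=\mathbf E_Q\sum_iv_{i,t}$, so that $\sum_tV_t\le2n\kappa$. Let $\Phi_t(z)=V_t^{-1/2}(\zeta_{i,\omega}(z))_{i,\omega}$, in the Hilbert space with squared norm $\mathbf E_{\omega\sim Q}\sum_i\|\cdot\|^2$. If $V_t=0$, let $\Phi_t=0$. This is an embedding, and the law of $\omega$ under $Q$ depends only on $P_1,\dots,P_{t-1}$. The chain rule gives
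$$\mathrm{KL}(Q\|T_P)\le\sum_t2V_t\|(P-P_t)[\Phi_t]\|^2\le4n\kappa\max_t\|(P-P_t)[\Phi_t]\|^2 .$$
Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 1.2.* Apply Lemma 3.1 with $P_t$ equal to $D_t$ together with an independent uniform label. As in [BF02, DF19], split $\Phi_t(x,y)=g_t(x)+yh_t(x)$. By the parallelogram law, $\Psi_t=(g_t,h_t)$ is an embedding of $X$. This defines an $r$-stage embedding.

Let $\gamma>1/\mathsf{MC}_r(C)$. Then some $f,D,D_1,\dots,D_{r-1}$ violate the implication in Definition 1.1. Set $D_r=D$. For both signs and all $t$,
$$\|(P_{\pm f,D}-P_t)[\Phi_t]\|=\|(D-D_t)[g_t]\pm D[fh_t]\|\le2\gamma .$$
So the transcripts for $f$ and $-f$ are within $4\gamma\sqrt{2n\kappa}$ in total variation. Revealing $D$ does not change this, since $D$ is the same in both cases.

No hypothesis has error below $1/2$ for both $f$ and $-f$. The distance is therefore at least $1/3$, which gives $n\ge1/(288\kappa\gamma^2)$. Let $\gamma$ decrease to $1/\mathsf{MC}_r(C)$. ∎

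### 3.1 Applications

For signed measures on a Boolean cube, write $\nu\equiv_k\nu'$ if they agree on all polynomials of degree at most $k$. This relation is preserved by linear combinations and tensor products.

**Masking:** Fix $b\ge1$. A *key* is a pair $\sigma=(p,s)\in[b]^N\times\{0,1\}^N$. For $u\in\{0,1\}^N$, the random string $\mathrm{Mask}_\sigma(u)\in\{0,1\}^{N\times b}$ has $u_i\oplus s_i$ in position $(i,p_i)$ and independent uniform bits elsewhere. For a fixed key, each $u_i$ is a literal of the masked string.

**Lemma 3.2** (after [She11]). Let $\nu\equiv_k0$, let $\phi$ be an embedding, and let $\sigma$ be uniform. Then
$$\mathbf E_\sigma\Big\|\sum_u\nu(u)\,\mathbf E\,\phi(\mathrm{Mask}_\sigma(u))\Big\|\le\|\nu\|_1\,b^{-(k+1)/2}.$$

*Proof.* Expand $\phi=\sum_J\hat\phi(J)\chi_J$ in parities, so that $\sum_J\|\hat\phi(J)\|^2\le1$. Put $I_p=\{(i,p_i):i\in I\}$. The vector inside the norm is
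$$\sum_{|I|>k}\nu[\chi_I]\,\chi_I(s)\,\hat\phi(I_p).$$
Averaged over $s$, its squared norm is at most $\|\nu\|_1^2\sum_{|I|>k}\|\hat\phi(I_p)\|^2$. A given set $J$ occurs as some $I_p$ with probability at most $b^{-|J|}$. Average over $p$ and take square roots. ∎

**Secret sharing:** A *cell* is a string of $m$ bits, and a *block* is a sequence of $N$ cells.

**Lemma 3.3.** Let $N,k\ge1$ and $m=10k^2N$. For each nonzero $z\in\{0,1\}^N$ there are a distribution $S_z$ and a signed measure $R_z$ on sequences of $k$ blocks such that:

1. Every string in the support of $S_z$ has a nonzero block. In its last nonzero block, cell $j$ is nonzero exactly when $z_j=1$.
2. $\|R_z\|_1\le2^{-k}$, and $S_z+R_z\equiv_kS_{z'}+R_{z'}$ for all nonzero $z,z'$.

*Proof.* Write $\equiv$ for $\equiv_k$. Products and powers of measures are tensor products.

*One cell.* Let $\nu_0$ be the point mass at $0^m$, and let $\nu_1$ be uniform on the strings of weight one. Take a multilinear $p$ of degree at most $k$ with $|p|\le1$ on the cube. Then $F(t)=p(t,\dots,t)$ is bounded by $1$ on $[0,1]$, and $F'(0)=m(\nu_1-\nu_0)[p]$.

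Markov's inequality for polynomials gives $|F'(0)|\le2k^2$. By the Hahn–Banach theorem, there is a signed measure $\beta$ with
$$\beta\equiv\nu_0-\nu_1,\qquad\|\beta\|_1\le2k^2/m=1/(5N).$$
Put $\lambda_0=\nu_0+|\beta|$ and $\lambda_1=\nu_1+\beta+|\beta|$. Then $\lambda_0\equiv\lambda_1$, and both have mass $1+\|\beta\|_1$. Also $\lambda_0\ge\nu_0$ and $\lambda_1\ge\nu_1$ pointwise.

*One block.* Let $O=\nu_0^N$ and $G_z=\nu_{z_1}\cdots\nu_{z_N}$. Define
$$B_z=\sum_{j=1}^Nz_j\,\nu_{z_1}\cdots\nu_{z_{j-1}}\,\beta\,\nu_0^{N-j},\qquad M_z=2\sum_{j=1}^N\lambda_{z_1}\cdots\lambda_{z_{j-1}}\,|\beta|\,\nu_0^{N-j}.$$
Changing $O$ into $G_z$ one cell at a time shows that $O\equiv G_z+B_z$. In particular $B_z[1]=0$. By the properties of $\lambda_0$ and $\lambda_1$,
$$|B_z|\le M_z/2,\qquad M_z\equiv M_{z'},\qquad\|M_z\|_1=2\big((1+\|\beta\|_1)^N-1\big)\le1/2 .$$

*All blocks.* Let $\Lambda_z=\sum_{i=0}^{k-1}M_z^iO^{k-i}$. Then $\Lambda_z\equiv\Lambda_{z'}$, so these measures have a common mass $\rho\ge1$. Substituting $O\equiv G_z+B_z$ repeatedly gives
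$$O^s\equiv\sum_{j=0}^{s-1}B_z^jG_zO^{s-1-j}+B_z^s .$$
Use this with $s=k-i$ and group the terms by $l=i+j$. We obtain $\Lambda_z\equiv\rho(S_z+R_z)$, where
$$S_z=\frac1\rho\sum_{l=0}^{k-1}\Big(\sum_{j=0}^lM_z^{l-j}B_z^j\Big)G_zO^{k-1-l},\qquad R_z=\frac1\rho\sum_{i=0}^{k-1}M_z^iB_z^{k-i}.$$

The sum in parentheses is pointwise at least $M_z^l\big(1-\sum_{j=1}^l2^{-j}\big)\ge0$. Since $R_z[1]=0$, the measure $S_z$ has mass one. It is therefore a distribution.

Every term of $S_z$ ends with $G_z$ followed by zero blocks, which proves item 1. Finally, $\|R_z\|_1\le\sum_{i<k}2^{-i}4^{-(k-i)}\le2^{-k}$. ∎

Sharing followed by masking gives the encoding we need.

**Lemma 3.4.** Let $d,k\ge1$ and $d'=160k^3d^2$. There are randomized maps $\mathrm{Enc}_\sigma:\{0,1\}^d\to\{0,1\}^{d'}$, indexed by keys, such that:

1. For each $\sigma$ and $f\in\mathrm{DL}_d$, some $f'\in\mathrm{DL}_{d'}$ always satisfies $f'(\mathrm{Enc}_\sigma(x))=f(x)$.
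2. For every embedding $\phi$ and all $x,x'$,
$$\mathbf E_\sigma\big\|\mathbf E\phi(\mathrm{Enc}_\sigma(x))-\mathbf E\phi(\mathrm{Enc}_\sigma(x'))\big\|\le4\cdot2^{-k}.$$

*Proof.* Let $z\in\{0,1\}^{2d}$ list the values of all literals on $x$. Draw $u\sim S_z$, which has $40k^3d^2$ bits, and output $\mathrm{Mask}_\sigma(u)$ with $b=4$.

For item 1, replace the default of $f$ by two final entries, $x_1$ and $\bar x_1$, with the default label. Now some entry always fires. The list $f'$ visits the blocks from last to first. Within a block it follows $f$, replacing each literal by the $m$ bits of its cell and keeping the label. Zero blocks trigger no entry, and the last nonzero block returns $f(x)$.

For item 2, write $S_z-S_{z'}=\nu-(R_z-R_{z'})$. Here $\nu\equiv_k0$ and $\|\nu\|_1\le3$. By Lemma 3.2, the expectation is at most $3\cdot2^{-k-1}+2\cdot2^{-k}$. ∎

*Proof of the lower bound in Theorem 1.4.* Let $k=\lfloor d^{1/(3(2^r-1))}/6\rfloor$. Since $\mathsf{MC}_r\ge1$, we may assume $k\ge1$. Set $d_r=1$ and $d_{t-1}=160k^3d_t^2$. Then $d_0=(160k^3)^{2^r-1}\le d$. We fix the unused variables to zero.

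Draw independent keys $\sigma_1,\dots,\sigma_r$. Let $x_r$ be a uniform bit, let $y=(-1)^{x_r}$, and put $x_{t-1}=\mathrm{Enc}_{\sigma_t}(x_t)$ for $t=r,\dots,1$. Given the keys, let $D$ be the law of $x_0$. Applying Lemma 3.4(1) $r$ times gives a decision list $f$ with $f(x_0)=y$ always.

Let $D_t$ be the law of $x_0$ when the process is started from $x_t=0$. It depends only on $\sigma_1,\dots,\sigma_t$. So for any $r$-stage embedding, the map
$$\phi(u)=\mathbf E[\Psi_t(x_0)\text{ when started from }x_{t-1}=u]$$
is an embedding that depends only on $\sigma_1,\dots,\sigma_{t-1}$.

Put $e(x)=\mathbf E\phi(\mathrm{Enc}_{\sigma_t}(x))-\mathbf E\phi(\mathrm{Enc}_{\sigma_t}(0))$. Using $\mathbf Ey=0$, for fixed keys we have
$$(D-D_t)[\Psi_t]=\mathbf E\,e(x_t),\qquad D[f\Psi_t]=\mathbf E\,[y\,e(x_t)].$$
The pair $(x_t,y)$ is independent of $\sigma_1,\dots,\sigma_t$. By Lemma 3.4(2), each of these two vectors has expected norm at most $4\cdot2^{-k}$ over the keys.

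Hence for some keys all $2r$ norms are at most $8r2^{-k}$. No rule can have a larger margin than this, so $\mathsf{MC}_r(\mathrm{DL}_d)\ge2^k/(8r)$. ∎

In the next construction the hard examples are rare. This lets us place the layers side by side instead of nesting them.

*Proof of Theorem 1.5.* Let $u=(u_1,\dots,u_{2r})$ with $u_j\in\{0,1\}^a$. Let $\chi(u_j)\in\{\pm1\}$ be the parity of $u_j$, with $\chi(0)=1$. For $c\in\{\pm1\}$, the list $f_c$ outputs $(-1)^j$ for the first $j$ with $u_j\ne0$, and outputs $c$ if $u=0$.

For each label $y$, define weights by $w_{y,2r+1}=\mathbf 1[y=c]$ and
$$w_{y,j}=\begin{cases}\tfrac12\big(\mathbf 1[u_j\ne0]+\chi(u_j)\,w_{y,j+1}\big)&\text{if }y=(-1)^j,\\[2pt] \mathbf 1[u_j=0]\,w_{y,j+1}&\text{otherwise.}\end{cases}$$
By downward induction, $w_{y,j}\in[0,1]$, and it depends only on $u_j,\dots,u_{2r}$. Also, $w_{y,1}(u)>0$ implies $f_c(u)=y$.

Since $\chi$ has mean zero, for uniform $u$ we have
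$$W:=\sum_y\mathbf E_uw_{y,1}=\tfrac12(1-4^{-a})\in[3/8,1/2].$$
Draw $(u,y)$ with probability $2^{-2ar}w_{y,1}(u)/W$. Mask each $u_j$ with its own key $\sigma_j$, using $b=\lfloor d/(2ar)\rfloor$, and fix unused variables to zero. The resulting distribution $P^c$ is labeled by a decision list.

On the points with $u=0$, the distributions $P^+$ and $P^-$ put equal weights and opposite labels. These points have total mass $2^{-2ar-r}/W>2\alpha$. So no hypothesis has error at most $\alpha$ under both, and $\mathrm{TV}(T_{P^+},T_{P^-})\ge1/3$.

Define $P_t$ in the same way, but start the recursion from $w_{y,2t+1}=0$. This leaves $W$ unchanged. The later masked strings become uniform and independent of the rest. Thus $P_t$ depends only on $\sigma_1,\dots,\sigma_{2t}$, and not on $c$. The embedding $\Phi_t$ of Lemma 3.1 then depends only on $\sigma_1,\dots,\sigma_{2t-2}$.

Fix $t,c,y$, and choose $j\in\{2t-1,2t\}$ with $(-1)^j=y$. The recursion is affine. So the weights of $P^c$ and $P_t$ at label $y$ differ by the product of $w_{y,2t+1}$, $t$ factors $\chi(u_i)/2$, and $t$ factors $\mathbf 1[u_i=0]$.

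Before masking, the label-$y$ part of $P^c-P_t$ is therefore a tensor product. One factor is $2^{-a}\chi(u_j)\equiv_{a-1}0$. The other is a signed measure of norm at most $2^{-t}/W$ on the remaining strings. Fix all keys except $\sigma_j$, integrate out the remaining strings, and apply Lemma 3.2. This part contributes at most $2^{-t}b^{-a/2}/W$ to $\mathbf E\|(P^c-P_t)[\Phi_t]\|$.

Summing over $t$, $c$ and $y$, we find keys with $\|(P^c-P_t)[\Phi_t]\|\le11b^{-a/2}$ for all $t$ and $c$. Lemma 3.1 now gives $1/3\le22\sqrt{2n\kappa}\,b^{-a/2}$. ∎

## 4 Weak learning algorithms

For one round, we show that a single random Boolean function is useful with constant probability.

**Lemma 4.1.** There is a universal $c>0$ such that every class $C$ admits a distribution over functions $h:X\to\{\pm1\}$ with
$$\Pr_h\big[\,|D[fh]|\ge c/\mathsf{MC}(C)\,\big]\ge1/100\quad\text{for all }f\in C\text{ and all }D.$$

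*Proof.* Let $\gamma=1/\mathsf{MC}(C)$. Fix a constant $T$ such that clipping a centered Gaussian of variance at most $2$ to $[-T,T]$ has mean squared error at most $1/400$.

Take a finite $\gamma/(32T)$-net, in $\ell_1$, of the vectors $a=(f(x)D(x))_x$, with the net points of the same form. Fix a distribution $\pi$ on the net. By the minimax theorem, it suffices to find a random $h$ with
$$\Pr_{a\sim\pi,\,h}\big[|\langle a,h\rangle|\ge\gamma/(16T)\big]\ge1/100 .$$

Let $\mathcal K$ be the set of positive semidefinite $X\times X$ matrices with diagonal entries at most $1$. The Gram matrix $K_0\in\mathcal K$ of an optimal embedding satisfies $a^\top K_0a\ge\gamma^2$. Choose $K_1\in\mathcal K$ to maximize $\mathbf E_\pi\log q(a)$, where $q(a)=a^\top(K_0+K_1)a$. First-order optimality gives
$$\mathbf E_\pi\frac{a^\top Ka}{q(a)}\le\mathbf E_\pi\frac{a^\top K_1a}{q(a)}\le1\quad\text{for all }K\in\mathcal K.\tag{2}$$

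Let $G\sim N(0,K_0+K_1)$, and let $\bar G$ be $G$ with each coordinate clipped to $[-T,T]$. The second-moment matrix of $G-\bar G$ lies in $\mathcal K/400$. By (2) and Markov's inequality, $|\langle a,G-\bar G\rangle|>\sqrt{q(a)}/4$ has probability at most $0.04$. Also, $|\langle a,G\rangle|\ge\sqrt{q(a)}/2$ has probability at least $0.6$. So $|\langle a,\bar G\rangle|\ge\gamma/4$ with probability at least $1/2$.

Let the values $h(x)$ be independent signs with means $\bar G_x/(2T)$. Condition on a pair $(a,G)$ in the event above. Then $S=\langle a,h\rangle$ has $|\mathbf ES|\ge\gamma/(8T)$.

Each centered sign $Y$ has $Y^2\le9/4$ and $\mathbf EY^2\ge3/4$, so $\mathbf EY^4\le3(\mathbf EY^2)^2$. By independence the same inequality holds for $S-\mathbf ES$. Hence $\mathbf ES^4\le24(\mathbf ES^2)^2$. The Paley–Zygmund inequality gives $|S|\ge|\mathbf ES|/2$ with probability at least $3/128$. The overall probability is at least $3/256>1/100$. ∎

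*Proof of Theorem 1.3.* (a) Draw $300$ functions from Lemma 4.1. With probability above $0.9$, one of them has absolute correlation at least $c/\mathsf{MC}(C)$ with $f$. Use Lemma 2.1 with $\delta=0.1$ to estimate all the correlations to within $c/(4\mathsf{MC}(C))$. Among these functions and their negations, output the one with the largest estimate. With probability at least $0.8$, its correlation is at least $c/(2\mathsf{MC}(C))$.

(b) Take an $r$-stage embedding with margin $\gamma=1/(2\mathsf{MC}_r(C))$. Given $\Psi_t$, add a coordinate so that all its values are unit vectors, and call the result $\Psi$. For a standard Gaussian $g$, let $h(x)=\operatorname{sign}\langle g,\Psi(x)\rangle$. Then $\mathbf E[h(x)g]=\sqrt{2/\pi}\,\Psi(x)$. By Bessel's inequality, every signed measure $\nu$ satisfies $\mathbf E\,\nu[h]^2\ge\frac2\pi\|\nu[\Psi_t]\|^2$.

By Hoeffding's inequality, there are $m=O(\gamma^{-4}\log(2|X|))$ functions $h_j$ such that $\frac1m\sum_jh_j(x)h_j(x')$ is within $\gamma^2/16$ of $\mathbf Eh(x)h(x')$ for all $x,x'$. Since $2/\pi-1/4>1/4$,
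$$\|\nu\|_1\le2\ \text{ and }\ \|\nu[\Psi_t]\|\ge\gamma\quad\Longrightarrow\quad\max_j|\nu[h_j]|\ge\gamma/2.\tag{3}$$

In round $t$, query every $D[h_j]$ and $D[fh_j]$ with tolerance $\gamma/8$. Let $D_t$ be any distribution that matches the answers for $D[h_j]$ to within $\gamma/8$; the true $D$ is one such distribution. By (3), $\|(D_t-D)[\Psi_t]\|<\gamma$.

By Definition 1.1 and (3), some queried function has absolute correlation at least $\gamma/2$ with $f$. Selecting as in (a) gives correlation at least $\gamma/4$. Now apply Lemma 2.1. ∎

It remains to construct a good multi-stage embedding for decision lists. The stages discard rare literals, at thresholds chosen so that few literals are borderline.

*Proof of the upper bound in Theorem 1.4.* Treat the default as an always-true literal, so that there are $N=2d+1$ literals. Identify each literal with the set of points satisfying it. Put
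$$K=\lceil N^{1/(r+2)}\rceil,\qquad\theta=1/(8N),\qquad\tau=\theta^{rK+1}.$$
We will obtain a margin $\gamma\le\tau/\sqrt N$.

Each literal is *kept*, *deleted* or *undecided*. At the start the always-true literal is kept and the others are undecided. Let $X_t$ be the set of points satisfying no literal deleted before stage $t$.

For $t<r$, let $\Psi_t(x)=N^{-1/2}(\mathbf 1[x\in X_t\cap\ell])_\ell$. Under the premise of Definition 1.1, $p_\ell=D_t(X_t\cap\ell)$ is within $\tau$ of $D(X_t\cap\ell)$. Choose $j_t\in\{(t-1)K+1,\dots,tK\}$ so that at most a $1/K$ fraction of the undecided literals have $p_\ell\in(\theta^{j_t+1},\theta^{j_t}]$. These stay undecided. Keep the undecided literals above this interval, and delete those below it.

Stage $t$ removes $D$-mass at most $N(\theta^{j_t+1}+\tau)\le\theta^{j_t}/4$. The indices $j_t$ increase, so all stages from $t$ on remove at most $\theta^{j_t}/3$. A literal kept at stage $t$ therefore has
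$$D(X_r\cap\ell)\ge\theta^{j_t}-\tau-\theta^{j_t}/3\ge\tau .$$
The always-true literal also has mass at least $\tau$ in $X_r$. At most $N/K^{r-1}\le K^3$ literals remain undecided.

Let $\psi(x)$ be an optimal embedding for $\mathrm{DL}_{K^3}$, applied to the values of the undecided literals padded with zeros. Put
$$\Psi_r(x)=N^{-1/2}\big(\mathbf 1[x\in X_r\cap\ell]\,\psi(x)\big)_\ell .$$
Let $\ell^*$ be the first kept literal in the target list $f$. On $X_r\cap\ell^*$, the function $f$ is a decision list in the undecided literals. Hence
$$\|D[f\Psi_r]\|\ge\gamma:=\frac{\tau}{\sqrt N\,\mathsf{MC}(\mathrm{DL}_{K^3})}.$$
By (1), $\log(1/\gamma)\le rK\operatorname{polylog}d$. ∎

## 5 Implications for statistical queries and communication constraints

Our lower bounds use privacy only through Lemma 3.1, which has analogues in two other models.

**Theorem 5.1.** Let $C$ be closed under negation.

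(a) An $r$-round randomized SQ weak learner with $q$ queries of tolerance $\tau$ has $q/\tau^2\ge\mathsf{MC}_r(C)^2/24$.

(b) An $r$-round weak learner in which each of $n$ users sends at most one $\ell$-bit message has $n\ge\mathsf{MC}_r(C)/(6\cdot2^{\ell/2})$.

*Proof.* In each model we define $Q$ and $\Phi_t$, and bound $\mathrm{TV}(Q,T_P)$ in terms of $\delta=\max_t\|(P-P_t)[\Phi_t]\|$.

(a) Let $Q$ be the law of the run in which each round-$t$ query $\phi$ is answered by $P_t[\phi]$. The oracle for $P$ gives this answer when it is valid, and gives $P[\phi]$ otherwise.

Let $q_t$ be the expected number of round-$t$ queries under $Q$. Form $\Phi_t$ by collecting these queries over all histories, as in Lemma 3.1, and dividing by $\sqrt{q_t}$. By Markov's inequality, the probability under $Q$ of any invalid answer is at most $\sum_tq_t\delta^2/\tau^2$. So $\mathrm{TV}(Q,T_P)\le q\delta^2/\tau^2$.

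(b) Under $Q$, the users of round $t$ draw their inputs from $P_t$. Let $n_t$ be their expected number. For a user with channel $R$, put $\zeta(z)=(R(w|z))_{w\in\{0,1\}^\ell}$, which has norm at most $1$. Her message laws under $P$ and $P_t$ are within $\frac122^{\ell/2}\|(P-P_t)[\zeta]\|$ in total variation.

Form $\Phi_t$ by collecting the vectors $\zeta$ and dividing by $\sqrt{n_t}$. Couple the two runs until their first disagreement and apply Cauchy–Schwarz. This gives
$$\mathrm{TV}(Q,T_P)\le\tfrac122^{\ell/2}\sum_tn_t\delta\le\tfrac122^{\ell/2}n\delta .$$

In both cases, finish as in the proof of Theorem 1.2, where $\delta\le2\gamma$. ∎

For $r=1$, part (a) recovers the SQ bound of [DF19], and part (b) improves their bound of $\Omega(\mathsf{MC}(C)^{2/3}/2^\ell)$. The same estimates transfer Theorem 1.5. With $b=\lfloor d/(2ar)\rfloor$, they give $q/\tau^2=\Omega(b^a)$ and $n=\Omega(b^{a/2}2^{-\ell/2})$, respectively.

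## 6 Discussion

For negation-closed classes and $\epsilon\le1$, one-round weak learning takes $\Theta(\mathsf{MC}(C)^2/\epsilon^2)$ users. With $r$ rounds, $\mathsf{MC}_r$ determines the number up to a polynomial and factors of $r$ and $\log|X|$. Our upper bounds concern weak learning only. By [DaF20], they cannot extend to small error in the same number of rounds.

Two gaps remain for decision lists. For weak learning, the exponent of $d$ in Theorem 1.4 lies between $1/(3(2^r-1))$ and $1/(r+2)$. An encoding that multiplied the dimension by $\operatorname{poly}(k)$, instead of squaring it, would show that the exponent is $\Theta(1/r)$. For PAC learning with $\operatorname{poly}(d/\alpha)$ users, the number of rounds lies between $\Omega(\log d)$ and $O(d)$.
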